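# Ask the Neighbors!: A Short Proof of the Flip Probability Theorem for the Rashomon Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Why should a person's chance of receiving a different prediction from a nearly optimal model follow a logistic curve? And how much machinery does it take to see this? Dai, Ravishankar, Yuan, Neill, and Black derived this curve for the largest possible Rashomon set, using asymptotic independence, a functional equation, and a differential equation for the size of the set. We give a proof of about a page that needs none of these. Counting determines the flip rate of any large group of records, and swapping two coordinates traps each individual between two neighboring groups. The only probabilistic tools are the law of large numbers and Hoeffding's inequality. The same count yields their theorems on the size of the set and its use of the error tolerance, and the flip formula turns out to hold without their density assumption.

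## 1 Introduction

Models of almost equal accuracy can disagree about the same person [3, 10]. To measure this disagreement, Dai et al. [7] study the set of all classifications of $N$ records whose expected accuracy is within $\epsilon$ of the Bayes-optimal model. Their central result, Theorem 5.1 of [7], says that a uniformly chosen member of this *Rashomon set* reverses the optimal prediction for a record of confidence $w$ with limiting probability $1/(1+e^{Cw})$, for an explicit constant $C$.

The difficulty is that this statement concerns **one individual**. A single record changes the number of models by only a constant factor, so it seems that we must count models with relative error tending to zero. **Can a much rougher count suffice?** We show that it can, even one that is off by a factor $e^{O(\sqrt N)}$. We make three contributions:

- First, we prove the flip probability theorem from two lemmas of a few lines each. The proof covers almost every data sequence, every weight in $[0,1]$, and the whole range of $\epsilon$ in [7].
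- Second, we deduce the other two large-sample theorems of [7], on size and error tolerance, directly from the first lemma.
- Third, we obtain two by-products: any fixed number of flips are asymptotically independent, and the flip formula holds for arbitrary weight distributions.

Section 2 compares our argument with earlier ones, and Section 3 fixes notation. We state the results on flip probabilities in Section 4 and those on size and error tolerance in Section 5, and conclude in Section 6. **Complete proofs are in Appendix A.**

## 2 Related Work

**The Original Proof.** The closest work is Appendix C of the arXiv version of [7], which contains the only earlier proof of the theorem that we know. It has six steps:

1. Express flip probabilities as ratios of set sizes.
2. Derive asymptotic pairwise independence.
3. Solve Cauchy's functional equation for the log-odds.
4. Integrate a differential equation for the size.
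5. Deduce that the whole tolerance is used.
6. Solve for $C$.

We use the first identity only for the boundary weight $w=1$, and we need none of the other steps. This also avoids two points that would require further justification. Step 2 computes bounded differences of $\log|R_N|$ from the limit of $N^{-1}\log|R_N|$, which does not by itself determine them (see Section 4.2). Step 3 uses triples with $w_i+w_j=w_k$, which almost surely do not occur under a density.

**Conditional Limit Theorems.** The theorem is a form of the Gibbs conditioning principle [8], for which there are three relevant approaches.

- Sharp large deviation estimates [2, 5] are designed to give counts with vanishing relative error, but they rest on Fourier analysis and refinements of the central limit theorem.
- Csiszár's entropy method [6, 14] passes from an average over coordinates to a single coordinate by exchangeability, which fails once the weights are fixed. Applying it to the i.i.d. pairs of weights and flips would tilt the weights too, which is a different problem.
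- Cator and Ferrari [4] treat non-identical variables by a sandwich in the tilting parameter, based on Efron's monotonicity theorem. They require log-concave laws on the integers, which excludes our real-valued costs.

Our proof uses no Fourier analysis, central limit theorem, entropy, or stochastic domination theorem.

**Ideas We Borrow.** Lemma A.2 is Cramér's change of measure [8, §2.2]. Playing exponential concentration against a subexponential loss is standard in Gibbs conditioning, and also underlies Neveu's proof of the strong ratio limit theorem [12] (see also [1]). Grouping nearby weights is the textbook route to Fermi–Dirac statistics [11, §4.1]. Lemma A.3 is the familiar fact that influences in a weighted majority are ordered like the weights [13, Ch. 2]. Our contribution is to observe that this ordering can take the place of exchangeability, so that a rough statement about groups proves the exact statement about individuals.

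## 3 Preliminaries and Notation

**Models and Flips.** We use the setup of [7]. Records $(x_i,y_i)$ are i.i.d., with $p_i=\Pr(y=1\mid x=x_i)$ and *weight* $w_i=|2p_i-1|$. Write $W_N=\langle w_1,\dots,w_N\rangle$. A model is a *flip vector* $\theta\in\{0,1\}^N$ marking its disagreements with the Bayes-optimal classifier. We call $\theta\cdot W_N$ its *cost*; its loss of expected accuracy is its cost divided by $N$. The Rashomon set and the flip probabilities are

$$
R_N(\epsilon)=\{\theta\in\{0,1\}^N:\theta\cdot W_N\le N\epsilon\},
\qquad
q_{N,i}=\frac{|\{\theta\in R_N(\epsilon):\theta_i=1\}|}{|R_N(\epsilon)|}.
$$

**Key Assumptions.** The weights have a density $f>0$ on $[0,1]$, and $0<\epsilon<\frac12\int_0^1 wf(w)\,dw$. Put

$$
\sigma(x)=\frac1{1+e^x},\qquad g(u)=\int_0^1 w\,\sigma(uw)f(w)\,dw .
$$

On $[0,\infty)$, the function $g$ is continuous and decreases strictly from half the mean weight to $0$. Hence $C=C(\epsilon)=g^{-1}(\epsilon)$ is well defined and positive. (If $\epsilon=0$, the Rashomon set is almost surely $\{0\}$, and there is nothing to prove.)

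**Two Standard Facts.** The first is the strong law of large numbers in its Glivenko–Cantelli form. Almost surely,

$$
\frac1N\sum_{j=1}^N\varphi(w_j)\longrightarrow\int_0^1\varphi(w)f(w)\,dw \tag{1}
$$

simultaneously for all $\varphi$ that are continuous or are indicators of intervals.

The second is Hoeffding's inequality [9]. If $Y$ is a sum of $m$ independent $[0,1]$-valued variables and $s>0$, then

$$
\Pr(|Y-\mathbb EY|\ge s)\le 2e^{-2s^2/m}. \tag{2}
$$

*Implications.* From now on the weights are any fixed sequence in $[0,1]$ satisfying (1), so our results hold almost surely. Property (1) survives changing or deleting finitely many terms. We may therefore give a chosen record any prescribed weight $w\in[0,1]$.

## 4 From Groups to Individual Flip Probabilities

### 4.1 Individual flip probabilities

**Theorem 4.1 (Limiting flip probabilities; Theorem 5.1 of [7]).** *In the setting of Section 3, every record $i$ satisfies*

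$$
\lim_{N\to\infty}q_{N,i}=\frac1{1+\exp(C(\epsilon)\,w_i)}.
$$

The proof compares a uniform model with independent logistic flips whose expected cost is slightly under budget. No event is more than $e^{O(\sqrt N)}$ times as likely for the former as for the latter. Under independent flips, a group containing a positive fraction of the records has an atypical flip rate with probability $e^{-\Omega(N)}$, so the two distributions agree on group rates. Finally, a record is flipped at most as often as its slightly lighter neighbors, and at least as often as its slightly heavier ones.

Independence, an input to the original proof, now becomes a consequence. The density assumption can also be removed.

**Corollary 4.2 (Joint independence).** *For fixed distinct $i_1,\dots,i_k$ and $\theta$ uniform on $R_N(\epsilon)$, the flips $\theta_{i_1},\dots,\theta_{i_k}$ converge jointly to independent Bernoulli variables with means $\sigma(Cw_{i_1}),\dots,\sigma(Cw_{i_k})$.*

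**Corollary 4.3 (Arbitrary weight distributions).** *Let the weights be i.i.d. from any distribution $W$ on $[0,1]$. Set $g(u)=\mathbb E[w\,\sigma(uw)]$ and let $0<\epsilon<\mathbb E[w]/2$. Then almost surely the formula of Theorem 4.1 holds for every $i$.*

### 4.2 Takeaways for theory and practice

- **Discrete features do not invalidate the formula.** Dai et al. note that discrete predictors may violate their assumptions. Corollary 4.3 covers such data in the large-sample limit.
- **A record without neighbors can be an exception.** Take the deterministic weights $\frac12,1,1,\dots$ with $\epsilon=\frac14$. The limiting weight distribution gives $C=\log 3$, so the formula suggests $q_{N,1}\to1/(1+\sqrt3)$. But when $N\equiv2\pmod 4$, the budget has fractional part $\frac12$. Flipping record 1 then never affects membership, and $q_{N,1}=\frac12$. Thus growth rates and group averages alone cannot determine individual flip probabilities.

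## 5 Size and Use of the Error Tolerance

The remaining two theorems of [7] need only the counting lemma. Neither is used to prove Theorem 4.1.

**Theorem 5.1 (Growth rate; Theorem 6.1 of [7]).** *In the setting of Section 3,*

$$
\lim_{N\to\infty}\frac{\log|R_N(\epsilon)|}{N}=\int_0^\epsilon C(x)\,dx .
$$

**Theorem 5.2 (Full use of the tolerance; Theorem 6.2 of [7], with a rate).** *In the setting of Section 3, let $\bar e_N$ be the average accuracy loss of the models in $R_N(\epsilon)$. Then*

$$
0\le\epsilon-\bar e_N\le \frac2{\sqrt N}+O\!\left(\frac1N\right).
$$

## 6 Conclusion

All three large-sample theorems about the largest possible Rashomon set follow from one rough count. Size and error tolerance can be read off from it directly. Individual flip probabilities need just one more observation: exchanging a flip for a cheaper one keeps a model in the set.

## A Proofs of Theorems

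We allow any budget $t=t_N$ with $t/N\to\epsilon$; the stated results are the case $t=N\epsilon$. Let $R=\{\theta:\theta\cdot W_N\le t\}$, let $P$ be the uniform distribution on $R$, and write $q_{N,i}=P(\theta_i=1)$. Throughout, $N$ is sufficiently large.

### A.1 Flip probabilities

**Definition A.1 (Independent flips).** Let $Q$ flip each record $j\le N$ independently with probability $\sigma(cw_j)$, so that

$$
Q(\theta)=\frac{e^{-c\,\theta\cdot W_N}}{Z},\qquad Z=\prod_{j=1}^N(1+e^{-cw_j}).
$$

Choose $c=c_N$ to make the expected cost $\sum_j w_j\sigma(cw_j)$ equal to $t-\sqrt N$.

Such a $c$ exists and is unique, and $c\to C$; in particular $c>0$. Indeed, the expected cost is continuous and strictly decreasing in $c$. For fixed $\eta\in(0,C)$, property (1) shows that it is eventually above $t-\sqrt N$ at $C-\eta$ and below it at $C+\eta$.

**Lemma A.2 (A rough count).** *Let $M=Ze^{ct}$ and $K=2e^{2c\sqrt N}$. Then $M/K\le|R|\le M$, and $P(A)\le K\,Q(A)$ for every $A\subseteq\{0,1\}^N$.*

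*Proof.* Every $\theta\in R$ has $Q(\theta)\ge1/M$. Hence $|A\cap R|\le M\,Q(A)$, and in particular $|R|\le M$.

By (2), the vectors with cost in $[t-2\sqrt N,\,t]$ have total $Q$-probability at least $1-2e^{-2}>\frac12$. Each lies in $R$ and has $Q(\theta)\le e^{2c\sqrt N}/M$. Hence $|R|\ge M/K$, and $P(A)=|A\cap R|/|R|\le K\,Q(A)$. ∎

**Lemma A.3 (Lighter records flip at least as often).** *If $w_j\le w_i$, then $q_{N,i}\le q_{N,j}$.*

*Proof.* If $(\theta_i,\theta_j)=(1,0)$, swapping these coordinates does not increase the cost. This injects the members of $R$ with pattern $(1,0)$ into those with pattern $(0,1)$. Members with $\theta_i=\theta_j$ contribute equally to both probabilities. ∎

**Proof of Theorem 4.1.**

**Case 1: $0<w_i<1$.** Fix an interval $[a,b]\subseteq[0,1]$ with $a<b$. Let $m$ be the number of records $j\le N$ with $w_j\in[a,b]$, and let $X$ be the fraction of them that are flipped. By (1), $m/N$ has a positive limit. So for every $\delta>0$, Lemma A.2 and (2) give

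$$
P\big(|X-\mathbb E_QX|\ge\delta\big)\le 4\exp\big(2c\sqrt N-2\delta^2m\big)\longrightarrow0 .
$$

Since $0\le X\le1$, it follows that $\mathbb E_PX-\mathbb E_QX\to0$. Also $\sigma(cb)\le\mathbb E_QX\le\sigma(ca)$ and $c\to C$. Therefore

$$
\sigma(Cb)-o(1)\le\mathbb E_PX\le\sigma(Ca)+o(1).
$$

Now $\mathbb E_PX$ is the average of $q_{N,j}$ over these $m$ records. By Lemma A.3, it is at least $q_{N,i}$ for an interval $[a,w_i]$, and at most $q_{N,i}$ for an interval $[w_i,b]$. Thus, whenever $0\le a<w_i<b\le1$,

$$
\sigma(Cb)\le\liminf_{N\to\infty} q_{N,i}\le\limsup_{N\to\infty} q_{N,i}\le\sigma(Ca).
$$

Letting $a\uparrow w_i$ and $b\downarrow w_i$ gives $q_{N,i}\to\sigma(Cw_i)$. Almost surely, this case covers every record.

**Case 2: a prescribed weight $w_i\in\{0,1\}$.** Let $F(s)$ count the flip vectors on the other $N-1$ records with cost at most $s$. The odds $q_{N,i}/(1-q_{N,i})$ equal $F(t-w_i)/F(t)$, and we must show that they tend to $e^{-Cw_i}$. For $w_i=0$ they equal $1$. For $w_i=1$ they equal

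$$
\frac{F(t-\frac12)}{F(t)}\cdot\frac{F(t-1)}{F(t-\frac12)} .
$$

These two factors are the odds that record $i$ would have with weight $\frac12$, under budgets $t$ and $t-\frac12$ respectively. By Case 1, each tends to $e^{-C/2}$. ∎

### A.2 Size and error tolerance

**Proof of Theorem 5.1.** By Lemma A.2,

$$
\log|R|=ct+\sum_{j=1}^N\log(1+e^{-cw_j})+O(\sqrt N).
$$

Each summand is $1$-Lipschitz in $c$, so replacing $c$ by $C$ changes the sum by $o(N)$. For $w>0$ we have $\log(1+e^{-Cw})=\int_C^\infty w\,\sigma(uw)\,du$. Applying (1) and exchanging the nonnegative integrals gives

$$
\frac{\log|R|}{N}\longrightarrow C\epsilon+\int_C^\infty g(u)\,du
=\int_0^\infty\min\{\epsilon,g(u)\}\,du
=\int_0^\epsilon C(x)\,dx .
$$

The last two integrals are equal because both measure the area of $\{(u,x):u>0,\ 0<x<\min\{\epsilon,g(u)\}\}$. ∎

**Proof of Theorem 5.2.** Take $t=N\epsilon$. Clearly $\bar e_N\le\epsilon$. By convexity of the exponential and Lemma A.2,

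$$
e^{cN(\epsilon-\bar e_N)}\le\frac1{|R|}\sum_{\theta\in R}e^{c(t-\theta\cdot W_N)}\le\frac M{|R|}\le 2e^{2c\sqrt N}.
$$

Hence $\epsilon-\bar e_N\le 2/\sqrt N+(\log2)/(cN)$, and $c\to C>0$. ∎

### A.3 The two corollaries

**Proof of Corollary 4.2.** Condition on any values of $\theta_{i_1},\dots,\theta_{i_{\ell-1}}$; these have positive probability once $t\ge k$. The other coordinates are then uniform on the Rashomon set of the remaining records, with budget $t-O(1)$. Their weights still satisfy (1). By Section A.1, the conditional probability that $\theta_{i_\ell}=1$ tends to $\sigma(Cw_{i_\ell})$, whatever the conditioned values. Multiplying conditional probabilities over $\ell=1,\dots,k$ proves the claim. ∎

**Proof of Corollary 4.3.** The function $g$ is still continuous and strictly decreasing from $\mathbb E[w]/2$ to $0$, and (1) holds almost surely with $W$ in place of $f(w)\,dw$. Case 1 above applies to any $w_i$, with $a$ and $b$ now allowed outside $[0,1]$, provided that $[a,w_i]$ and $[w_i,b]$ have positive mass for all rationals $a<w_i<b$.

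For a fixed rational $a$, the set $\{w\ge a:W([a,w])=0\}$ is a countable union of $W$-null intervals, so almost surely it contains no $w_i$. The same holds for $\{w\le b:W([w,b])=0\}$. A countable union over $a$ and $b$ completes the proof. ∎
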